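# THE WORST-CASE CONVERGENCE FACTOR OF THE BFGS METHOD WITH BACKTRACKING

Claude

*Autonomous unpublished manuscript*

**Abstract.** On uniformly convex functions with Lipschitz gradient and condition number $\kappa$, the BFGS method with backtracking is known to have an asymptotic convergence factor of at most $1-c/\kappa^2$. The exponent 2 is shown to be the best possible. For steplength halving with any Armijo constant below $1/2$, any dimension $n\ge7$, any positive definite initial matrix, and all large $\kappa$, there is such a function on which the factor is at least $1-(\ln\kappa)^C/\kappa^2$. The same lower bound applies to every linear rate that holds uniformly over the infinitely differentiable functions of the class.

**Key words.** quasi-Newton methods, backtracking, rate of convergence, lower bounds

**AMS subject classifications.** 65K05, 90C53

## 1. Introduction.

This paper determines, up to a logarithmic factor, how the worst-case linear rate of the BFGS method with backtracking depends on the condition number. Let $\mathcal F(m,M)$ be the class of $m$-strongly convex functions on $\mathbf R^n$ with $M$-Lipschitz gradient, and let $\kappa=M/m$. The method is

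$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{1.1}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}, \tag{1.2}$$

where $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The steplength $\alpha_k$ is the first of the numbers $1,\frac12,\frac14,\dots$ for which

$$f(x_k+\alpha d_k)\le f(x_k)+\eta\alpha g_k^Td_k. \tag{1.3}$$

The constant $\eta\in(0,\frac12)$ is fixed throughout.

Byrd and Nocedal [3, Cor. 3.1] used the function $\psi(B)=\operatorname{tr}B-\ln\det B$ to prove that

$$f_{k+1}-f_*\le r^k(f_1-f_*) \tag{1.4}$$

for some $r<1$. Rodomanov [11, Thm. 4.12] made the rate explicit. With $\psi_0=\psi(B_1/M)-n$,

$$f_{k+1}-f_*\le\left(1-\eta e^{-\psi_0/k}\kappa^{-2}\right)^k(f_1-f_*). \tag{1.5}$$

He obtained the same power of $\kappa$ for the Wolfe line search. In that case Jin, Jiang, and Mokhtari [6, Thm. 4.1] improved $\kappa^{-2}$ to $\kappa^{-1}$, the order attained by the gradient method; see also [5, Thm. 5.2]. Their proof uses the curvature condition, which backtracking does not enforce.

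We show that no such improvement exists for backtracking. For $n\ge7$, any $B_1$, and large $\kappa$, there are $f\in\mathcal F(m,M)$ and $x_1$ with

$$\lim_{k\to\infty}(f_k-f_*)^{1/k}\ge1-(\ln\kappa)^C\kappa^{-2}.$$

The slow convergence occurs in a fixed dimension, lasts forever, and cannot be removed by the choice of $B_1$.

The earlier examples of slow convergence known to us concern other questions. Powell [10] studies a poor initial matrix on a quadratic. Ding, Jin, Yang, and Zhou [5] bound gradient norms in a dimension that grows with the iteration count. Liu, Li, and Wen [7] treat the Q-order under exact line searches. As in the nonconvex counterexamples of Dai [4] and Mascarenhas [8], we first construct a self-similar sequence and then fit a function to it.

The example works as follows. Almost all steps are cut very short by steep walls, which the iterates never touch. To stay between the walls the iterates must zigzag, and by identity (2.3) below this uses up a large eigenvalue of $B_k^{-1}$. That eigenvalue is restored by rare steps that overshoot the minimizer along the line. These steps use up a large eigenvalue of $B_k$, which the short steps restore in turn.

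The general tools are developed in §2. In §3 we construct the two kinds of steps, and in §4 we assemble them. The lower bound is proved in §5. The Euclidean norm is denoted by $\|\cdot\|$.

## 2. Some properties of the BFGS iteration.

A *datum* is a triple $(x,g,f)\in\mathbf R^n\times\mathbf R^n\times\mathbf R$. For two data we write $\Delta x=x_i-x_j$, $\Delta g=g_i-g_j$, and

$$D_{ij}=f_i-f_j-g_j^T(x_i-x_j).$$

A *run* is a sequence of data and positive definite matrices that satisfies (1.1)–(1.2) with

$$\alpha_k\in\{1,\tfrac12,\dots\},\qquad y_k^Ts_k>0,\qquad f_{k+1}<f_k+\eta g_k^Ts_k.$$

We call $(g_k,B_k)$ the *state*, and we call a step *short* if $\alpha_k<1$. Runs are preserved by translations of $x$ and $f$, by the scaling $(x,g,f,B)\mapsto(tx,tg,t^2f,B)$, and by changes of variables $(x,g,B)\mapsto(Sx,S^{-T}g,S^{-T}BS^{-1})$.

Dropping the index, define

$$a=g^TB^{-1}g,\qquad \delta=-g^Ts=\alpha a,\qquad v=s/\delta,\qquad \rho=y^Tv,$$

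$$C=B-gg^T/a,\qquad K=B^{-1}-avv^T,\qquad N=(1-\rho)^2+\frac{y^TKy}{\rho\delta}.$$

Then $g^Tv=-1$, $Cv=0$, $Kg=0$, and $B_+=C+yy^T/(\rho\delta)$. Reductions of this kind go back to the analysis of exact line searches [9].

LEMMA 2.1. *Every step of a run satisfies*

$$a_+=N\delta/\rho, \tag{2.1}$$

$$v_+-v=\big[\rho(1-\rho)v-Ky/\delta\big]/N, \tag{2.2}$$

$$K_+=K+\rho\delta\,vv^T-a_+(v_+-v)(v_+-v)^T. \tag{2.3}$$

*Proof.* Let $e=y^TKy/(\rho\delta)$. The inverse form of (1.2) is

$$B_+^{-1}=K-(Kyv^T+vy^TK)/\rho+(\delta/\rho)(1+e)vv^T.$$

Hence $a_+v_+=-B_+^{-1}(g+y)=(\delta/\rho)[(1-\rho+e)v-Ky/\delta]$. Multiplication by $-g_+^T$ gives (2.1), and (2.2) follows. If (2.2) is used to eliminate $Ky$, the displayed formula becomes

$$B_+^{-1}=K+\rho\delta vv^T+a_+\big[vv^T+(v_+-v)v^T+v(v_+-v)^T\big],$$

which is (2.3). □

In the plane, let $\perp$ denote rotation through a right angle and put $\theta=a\det B$. Then $C=\theta v^\perp v^{\perp T}$ and $K=g^\perp g^{\perp T}/\theta$. Write $y=-\rho g+\sigma v^\perp$. Since $\det B_+=(\rho/\alpha)\det B$, we have

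$$Ky=-\sigma g^\perp/\theta,\qquad y^TKy=\sigma^2/\theta,\qquad\theta_+=N\theta. \tag{2.4}$$

Two special steps will be used repeatedly.

A *radial step* has $y=-\rho g$ and $f_+=f-(1-\rho/2)\delta$, where $0<\rho<2-2\eta$ and $\rho\ne1$. It gives $B_+=C+\rho gg^T/\delta$ and $C_+=C$. A unit step following it equals $(1-\rho)s/\rho$.

A *jump* is a unit step with $f_+=f-\delta/2$ and with $g_+$ small. Its *ideal endpoint* is the datum $(x_+,0,f_+)$. As $g_+\to0$ we have $y\to Bs$, and so $B_+\to B$.

Suppose a radial step is followed by a jump. The two data of the radial step and the ideal endpoint then come from one quadratic, whose Hessian is the matrix after the radial step.

Jumps let us join runs together. Suppose $D_{ij}$ and $D_{ji}$ are bounded away from zero when $j$ is the ideal endpoint and $i$ ranges over a bounded set of earlier data. If the part of the run after the jump is bounded and is scaled down sufficiently, all of its data lie close to the ideal endpoint. They therefore satisfy nearly the same inequalities with the earlier data. We call this *gluing*.

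The next lemma turns a run into an example. It adds a test for rejected steps to the known interpolation theorem for smooth convex functions [12], [2]. A *barrier* for step $k$ is a vector $u$ such that

$$u^Ts_k>3\delta_k,\qquad\|u\|^2<L\delta_k,\qquad u^T(x_i-x_{k+1})<\tfrac14D_{ik}\quad\text{for all }i. \tag{2.5}$$

LEMMA 2.2. *Let $0<m_0\le L$. Let a bounded family of data contain a run and satisfy*

$$D_{ij}\ge m_0\|\Delta x\|^2+\|\Delta g\|^2/L\quad\text{for all }i,j. \tag{2.6}$$

*Suppose that for each short step there is either a barrier, or a datum at $x_k+2s_k$ that violates* (1.3). *Then the method* (1.1)–(1.3) *generates the run on some $f\in\mathcal F(m_0,9L)$, and no test* (1.3) *that it makes holds with equality.*

*Proof.* Subtract the values and gradients of $\frac12m_0\|x\|^2$ from the data, and mark the results by tildes. Then $\tilde D_{ij}\ge D_{ij}/2$ and $\|\Delta\tilde g\|^2\le2LD_{ij}$. Let $\tilde f$ be the supremum of the affine functions that lie below all of

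$$q_i(x)=\tilde f_i+\tilde g_i^T(x-x_i)+4L\|x-x_i\|^2.$$

Its conjugate $\sup_iq_i^*$ is $1/(8L)$-strongly convex, so $\nabla\tilde f$ is $8L$-Lipschitz.

An affine function $l$ lies below $q_i$ exactly when $\tilde f_i-l(x_i)\ge\|\nabla l-\tilde g_i\|^2/(16L)$. Take

$$l(x)=\tilde f_k+\tilde g_k^T(x-x_k)+u^T(x-x_{k+1})-\|u\|^2/(8L),$$

where $u$ is zero or a barrier. The left side of the condition is at least $D_{ik}/4+\|u\|^2/(8L)$, so the condition holds for all $i$.

The case $u=0$ shows that $f=\tilde f+\frac12m_0\|x\|^2$ interpolates the data. A barrier gives $f(x_k+2s_k)\ge f_k-2\delta_k+3\delta_k-\delta_k/8>f_k$. Thus $2\alpha_k$ is rejected at every short step, and by convexity so is every larger steplength. □

We also need a way to pass from one state to another.

LEMMA 2.3. *Let $B^0,\dots,B^l$ be positive definite, with $B^i=B^{i-1}+\sigma_i\gamma_i\gamma_i^T$, where the nonzero matrices $\gamma_i\gamma_i^T$ span the symmetric matrices. Let $\alpha_i\in\{1,\frac12,\dots\}$ satisfy*

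$$\rho_i\equiv\alpha_i\det B^i/\det B^{i-1}\in(0,2-2\eta)\setminus\{1\}.$$

*For nonzero $g,g'$ and all small $t>0$ there is a run from $(g,B^0)$ to $(t^{l+1}g',B^l)$ in which $l+1$ jumps alternate with $l$ radial steps. The $i$th radial step starts with gradient $t^i\gamma_i$, has steplength $\alpha_i$, and produces a matrix that tends to $B^i$ as $t\to0$.*

*With the initial state and the steplengths held fixed, the final state is a submersion of the subsequent gradients. The threshold for $t$ is uniform on compact sets on which the hypotheses hold.*

*Proof.* Let the $i$th radial step add $\sigma_i'\gamma_i\gamma_i^T$ to the matrix, with $\sigma'$ near $\sigma$. The update is unchanged when $g$ and $g_+$ are multiplied by a common factor. Hence the final matrix is a smooth function of $(\sigma',g',t)$ up to $t=0$, where it equals $B^0+\sum\sigma_i'\gamma_i\gamma_i^T$. Its derivative in $\sigma'$ is surjective, so the implicit function theorem applies. Varying $\sigma'$ and $g'$ gives the submersion. □

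We call this run a *connection*. By gluing, its distinct data have $D_{ij}>0$ when $t$ is small.

The last tool adds a variable whose motion can be prescribed. Identity (2.3) shows that a periodic motion has to satisfy just one balance equation.

LEMMA 2.4. *Let a run in $\mathbf R^n$ satisfy $(g_{k+T},B_{k+T},\alpha_{k+T})=(\mu g_k,B_k,\alpha_k)$, where $0<\mu<1$. Suppose that $(g_T,B_T)$ is a submersion of $g_1,\dots,g_T$. Let the numbers $w_k$ depend affinely on a parameter $\omega$, with $w_{k+T}=-w_k/\mu$. Let $\omega_*$ be a simple zero of*

$$Q(\omega)=\sum_{k=0}^{T-1}\left[\rho_k\delta_kw_k^2-a_{k+1}(w_{k+1}-w_k)^2\right]. \tag{2.7}$$

*Then for all small $\epsilon>0$ there is a solution $(g_k',B_k')$ of* (1.1)–(1.2) *in $\mathbf R^{n+1}$, with the same steplengths and with positive definite matrices, such that*

$$g'_{k+T}=\mu Sg_k',\qquad B'_{k+T}=SB_k'S,\qquad S=\operatorname{diag}(I,-1).$$

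*As $\epsilon\to0$ we have $g_k'\to(g_k,0)$ and $s_k'\to(s_k,\delta_kw_k(\omega_*))$, and the matrix $(B_0')^{-1}-\operatorname{diag}(B_0^{-1},1/\epsilon)$ stays bounded.*

*Proof.* Write

$$g_k'=(\bar g_k,\epsilon\gamma_k),\qquad(B_k')^{-1}=\begin{pmatrix}H_k&b_k\\ b_k^T&1/\epsilon+h_k\end{pmatrix},$$

with $\bar g_0=g_0$, $H_0=B_0^{-1}$, and $h_0=0$. In $(B')^{-1}g'$ and $(B')^{-1}y'$ the term $1/\epsilon$ is multiplied by $\epsilon$. The iteration is therefore smooth in these variables up to $\epsilon=0$. There $(\bar g,H)$ follows the $n$-dimensional iteration, with its own values of $a,\delta,\rho,N$.

At $\epsilon=0$ the last component of $v'$ is $-(b^T\bar g+\gamma)/a$. The last component of $K'y'$ is $\gamma_+$ plus terms that do not involve $\gamma_+$. By (2.2) and the implicit function theorem, we can thus choose $\gamma_0,\dots,\gamma_T$ successively and smoothly so that the last component of $v_k'$ is $w_k(\omega)$.

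It remains to solve

$$(\bar g_T,H_T)=(\mu g_0,H_0),\qquad h_T=0,\qquad b_T+b_0=0. \tag{2.8}$$

The unknowns are $\omega$, $b_0$, and the gradients $\bar g_k$, which we restrict to a local section of the submersion.

At $\epsilon=0$ the first equation involves only the gradients. When it holds, summation of the last column of (2.3) shows that $h_T=Q(\omega)$ and that $b_T-b_0$ is independent of $b_0$. So (2.8) has a solution at $\epsilon=0$ with a nonsingular block triangular Jacobian, and the solution persists for small $\epsilon$.

Finally, for small $\epsilon$ the last component of $v'$ is strictly monotone in $\gamma$ on bounded sets. Hence (2.8) and $w_T=-w_0/\mu$ give $\gamma_T=-\mu\gamma_0$. The sequence now continues by symmetry. □

## 3. Two runs in the plane.

Let $\bar\rho=(3-\sqrt5)/2$, so that $(1-\bar\rho)^2=\bar\rho$. Fix $\nu\in(\eta,\frac12)$. For a large integer $J$ put

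$$P=(1-\bar\rho)^{-J},\qquad d=\frac1{PJ^2},\qquad\beta=\frac{1-\bar\rho}{2\nu\bar\rho}.$$

The condition number will be about $P^2$. The symbols $O$, $o$, and $\sim$ refer to $J\to\infty$, and $c$ denotes positive constants independent of $J$. We write $A\lesssim A'$ if $A\le J^{O(1)}A'$.

Write $x=(X,U)$ and $g=(G,p)$. Consider states with $C=R(1,\pi)^T(1,\pi)$ and $R>0$, and let $z=p-\pi G$. Then $v=(\pi,-1)/z$ and $\theta=Rz^2$. A step is determined by $\delta$, $\rho$, and $\xi=G_+-G$. From (2.4),

$$N=(1-\rho)^2+\frac{(\xi+\rho G)^2}{R\rho\delta},\qquad R_+z_+^2=NRz^2. \tag{3.1}$$

The first entries of $C_+$ and $C_+v$, together with $g_+^Tv=\rho-1$, give

$$R_+=R+\frac{\xi^2}{\rho\delta}-\frac{G_+^2}{a_+},\qquad \pi_+-\pi=-\frac z{R_+}\left[\frac\xi\delta+\frac{(1-\rho)G_+}{a_+}\right], \tag{3.2}$$

$$z_+=(1-\rho)z-(\pi_+-\pi)G_+. \tag{3.3}$$

We first construct a *pass* across a valley. It descends one side in $J+1$ steps and then overshoots far up the other side.

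LEMMA 3.1. *For large $J$ there are BFGS steps $0,\dots,J+1$, of which only step $0$ is short, such that state $J+2$ is the image of state $0$ under $S=\operatorname{diag}(1/\lambda,-1)$. Here $1-\lambda\sim J/(2\beta P)$ and $\frac13<a_0\le\frac23$. For some $b\in[1,4]$,*

$$\rho_k=\bar\rho\ \ (k<J),\qquad\rho_J=b/J^2,\qquad\rho_{J+1}\sim P,$$

$$\delta_k\sim d,\quad z_k\sim(1-\bar\rho)^k\ \ (k\le J),\qquad\delta_{J+1}\sim\frac1{bP},\quad z_{J+1}\sim\frac1P,\quad\pi_{J+1}\sim-\frac\nu P.$$

*Moreover $G_k=1$, $\pi_k=O(1/P)$, and $R_k\sim\beta P/d$ for $k\le J+1$.*

*Proof.* Start with $G_0=z_0=1$, $R_0=\beta P/d$, and $\delta_0=d$. The recurrences involve neither $a_0$ nor $\pi_0$, and we fix these later.

Take $\xi=0$ in steps $0,\dots,J$. For $k<J$, as long as $R_k\delta_k\ge\beta P/2$, we have $N_k=\bar\rho(1+O(1/P))$. Hence $\delta_{k+1}=a_{k+1}=\delta_k(1+O(1/P))$. Induction with (3.2)–(3.3) gives the stated values of $\delta_k$ and $z_k$ for $k\le J$. Step $J$ has $N\sim1$, which gives $\delta_{J+1}$ and $z_{J+1}$. Summing (3.2), we obtain

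$$R_0-R_{J+1}\sim\frac Jd,\qquad\pi_{J+1}-\pi_0\sim-\frac1{\beta P}\sum_{k\ge1}(1-\bar\rho)^k=-\frac{2\nu}P.$$

In the last step take $\xi=\lambda-1$, with $\lambda\in[1-J^2/P,1]$. Since $N$ increases with $\rho$ for $\rho\ge2$, the equation $N_0\cdots N_{J+1}=\lambda^2$ defines $\rho_{J+1}\sim P$ as a continuous function of $(\lambda,b)$. Uniformly in these parameters,

$$a_{J+2}\sim\frac1b,\qquad1-\frac{R_{J+2}}{R_0}\sim\frac J{\beta P},\qquad\pi_{J+2}-\pi_{J+1}=O(1/R_0),\qquad z_{J+2}\sim-1.$$

Let $a_0$ be the number of the form $2^jd$ in $(\frac13,\frac23]$. The function $R_{J+2}-\lambda^2R_0$ has opposite signs at the two ends of the range of $\lambda$. The function $a_{J+2}-a_0$ has opposite signs at $b=1$ and $b=4$. By the Poincaré–Miranda theorem they have a common zero, and there $1-\lambda\sim J/(2\beta P)$.

Now (3.1) gives $z_{J+2}=-1$. Choose $\pi_0$ so that $\lambda\pi_{J+2}=-\pi_0$, which gives $\pi_0\sim\nu/P$. Then $g$, $C$, and $a$ all transform as asserted. □

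Place the origin so that $U_{J+2}=-U_0$, and put $\bar U=1/(2b)$. Since $s_k=\delta_k(\pi_k,-1)/z_k$, for $k\le J+1$ we have

$$U_k\sim\bar U,\qquad X_k-X_0=o(\ell),\qquad\text{where }\ \ell\equiv X_0-X_{J+2}\sim2\bar U\nu/P.$$

Both $U_k$ and $p_k$ decrease in this range, and $p_{J+1}\sim(1-\nu)/P>0$.

The run $\mathcal B$ consists of the images of the pass under $S^j$, for $j=-2\lfloor P/J^2\rfloor,\dots,0$, joined by translations in $X$. Note that $\lambda^j\sim1$ throughout.

To define its values, let $\phi'$ be the odd piecewise linear function with $\phi'(\pm U_k)=\pm p_k$, and let $\phi(U_{J+1})=0$. Let $\chi'$ be piecewise linear and equal to $\lambda^j$ at the initial abscissa of pass $j$, with one more value of $j$ included at each end. Normalize $X_0=0$ and $\chi(0)=0$ in pass $0$, and set

$$f=\chi(X)+\phi(U).$$

The last step of pass $0$ is replaced by the following four steps, which bring the matrix back to a compact set.

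1. Take $\alpha=\frac12$, $\rho=1$, $\xi=0$. The endpoint $E$ has $U=o(1)$ and gradient $(1,\pi_{J+1})$. Give it the value $\chi(X)-\bar U/(2P)$. At $E$ we have $a=1/R_{J+1}$, $v=(-1,0)$, and $C=yy^T/\delta$, so that $\theta$ has exact order $1/P$.
2. Take a unit radial step to a point $E'$, with $\rho\sim1/R_{J+1}$ chosen so that $a=1$ at $E'$.
3. Take a unit step to a point $F$ with gradient $(\frac12,\frac18)$, and decrease $f$ by $\frac34$. By (2.1) and (2.4), $a$ has exact order $P$ at $F$. Hence $C\to2yy^T$ with $y=(-\frac12,\frac18)$, and $v\to(-1,-4)$.
4. Take a short radial step to a point $F'$, with $\rho=\frac12$ and $\epsilon_0/2<\delta\le\epsilon_0$. Here $\epsilon_0$ is a small constant.

The state at $F'$ lies in a compact set independent of $J$. Let $F''$ be the ideal endpoint of a jump from $F'$. We call the data of $\mathcal B$ up to and including $E'$ its *main part*.

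LEMMA 3.2. *For large $J$, $\mathcal B$ is a run with bounded data and $G\ge\frac14$. In the main part,*

$$D_{ij}\gtrsim\Delta X^2+\Delta G^2+(\Delta U^2+\Delta p^2)/P, \tag{3.4}$$

*and $D_{ij}\gtrsim1/P$ whenever $\Delta U\ne0$. All pairs of distinct data that involve $F$, $F'$, or $F''$ have $D_{ij}\ge c$.*

*Proof.* Leave out $E'$ for the moment, and split $D_{ij}$ into its $U$-part and its $X$-part.

For two different nodes $\pm U_k$, the $U$-part is at least half the smallest product $\Delta p\,\Delta U$ of adjacent nodes. That product is $\rho_k\delta_k$ or $4p_{J+1}U_{J+1}$, so it is $\gtrsim1/P$. At all nodes $0\le\phi\le O(Jd)=o(1/P)$. It follows that both $U$-parts between $E$ and a node are at least $(\frac12-\nu-o(1))\bar U/P$.

Next, $\chi''\sim A\equiv(1-\lambda)/\ell$, which has exact order $J$. We have $|G-\chi'(X)|=o(A\ell)$, except at $E$, where this quantity is $O(A\ell)$. So the $X$-part is always at least $A\Delta X^2/4-O(A\ell^2)$, and $|\Delta G|=O(A|\Delta X|+A\ell)$. Since $A\ell^2\lesssim P^{-2}$, this settles the case $\Delta U\ne0$.

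If $\Delta U=0$, then $\Delta p=0$ and the data belong to different passes. In this case $|\Delta X|\ge\ell$, and the $X$-part is at least $A\Delta X^2/4$.

The datum $E'$ differs from $E$ by $O(1/R_0)$, which does not affect the bounds with other data. Between $E$ and $E'$ we have $D_{ij}\sim1/(2R_0^2)$. This proves (3.4).

The same estimates show that $f$ decreases by $(1-\rho_k/2-o(1))\delta_k$ in the steps $k\le J$, and by $(\nu-o(1))\delta_{J+1}$ in step $J+1$. It decreases by more than $\delta/2$ in the step to $E$. Thus $\mathcal B$ is a run.

In the main part $X$, $f$, and $G-1$ are $o(1)$. Also $|U|\le\frac12+o(1)$, $|p|\le1+o(1)$, and $pU\ge-o(1)$. Up to $O(\epsilon_0)+o(1)$, the data $F,F',F''$ have $x=(-1,0)$ and $f=-\frac34$, and their gradients are $t(\frac12,\frac18)$ with $0\le t\le1$. Hence $D_{ij}\ge\frac18$ between the two groups if $\epsilon_0$ is small. Finally, $F,F',F''$ come from one quadratic, and have $D_{ij}\ge\epsilon_0/8$. □

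The run $\mathcal B$ must begin with a matrix that has an eigenvalue of order $P^2J^2$. The second run builds up this eigenvalue, and it accounts for almost all of the iterations.

LEMMA 3.3. *For small $t>0$ and large $J$ there is a planar run $\mathcal A$ with the following properties. The constants are independent of $t$ and $J$.*

(i) *Its initial state lies in a fixed compact set, its data are bounded, and $G\ge c$.*

(ii) *It consists of short steps with $a=1$ and $\delta=h$, followed by a jump. Both $1/h$ and the number of steps have exact order $P^2J^2$.*

(iii) *The jump leads to the initial state of a copy of $\mathcal B$, scaled by a factor of exact order $t$.*

(iv) *Distinct data before the jump satisfy $D_{ij}\ge c(h^2+\|\Delta x\|^2+\|\Delta g\|^2)$. Between these data and the ideal endpoint, $D_{ij}\ge\frac14$.*

*Proof.* Let $\epsilon_1$ be a small constant, and put $k_0=\lceil1/\epsilon_1\rceil$ and $k_1=\lceil R_0\rceil$. Let $h$ be a power of $\frac12$ with $\epsilon_1/2<hk_1\le\epsilon_1$. Start with $g=(1,0)$, $v=(-1,0)$, $a=1$, and $\theta=k_0$. For $k_0\le k<k_1$ take

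$$\delta_k=h,\qquad N_k=1+1/k,\qquad\rho_k=hN_k,\qquad\sigma_k^2=k\rho_kh\,[N_k-(1-\rho_k)^2],$$

with $y_k=-\rho_kg_k+\sigma_kv_k^\perp$ and $f_{k+1}=f_k-(1-\rho_k/2)\delta_k$. By (2.1) and (2.4), $a_k=1$ and $\theta_k=k$ throughout. Also $\sigma_k^2\le2\rho_k^2$, and (2.2) reads

$$v_{k+1}-v_k=O(h)v_k+t_kg_k^\perp,\qquad t_k=\frac{\sigma_k}{khN_k}=O(\epsilon_1).$$

Choose the sign of $\sigma_k$ opposite to that of $\sum_{l<k}t_l$. All partial sums of the $t_k$ are then $O(\epsilon_1)$. While $\|g\|,\|v\|\le2$ we have $\|y_k\|\le5\rho_k$, so the total variation of $g$ is $O(\epsilon_1)$. Summation by parts shows that $v$ also stays within $O(\epsilon_1)$ of its initial value. By induction these bounds hold up to $k_1$.

Count the step to the ideal endpoint as one with $y=-g$ and $\rho=\delta=1$. If $\epsilon_1$ is small, any two steps satisfy

$$y_l^Ts_k=\delta_k\big[\rho_l+y_l^T(v_k-v_l)\big]\ge\tfrac12\delta_k\delta_l.$$

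Now $D_{ij}$ equals $\frac12\sum y_k^Ts_k$ plus either $\sum_{l<k}y_l^Ts_k$ or $\sum_{l>k}y_l^Ts_k$, where the sums run over the steps between $i$ and $j$. Hence $D_{ij}\ge\frac14(\sum\delta_k)^2$, which gives (iv).

Let the jump multiply the gradient $g$ by $t$. The resulting matrix is $k_1v^\perp v^{\perp T}+(1-t)gg^T$. The initial matrix of $\mathcal B$ is likewise a sum of two rank-one terms. They are formed from $\sqrt{k_1}\,[(1,0)+o(1)]$ and from its gradient $(1,1)+o(1)$ divided by $\sqrt{a_0}$.

Apply to $\mathcal A$ the change of variables that takes the first pair of vectors to the second. This map and its inverse are bounded independently of $J$, $t$, and $\epsilon_1$. We obtain (iii), and also $G\ge c$ if $\epsilon_1$ is small. □

## 4. A self-similar run.

The runs $\mathcal A$ and $\mathcal B$ together take about $P^2$ steps. We will repeat them $P^2$ times without reducing the size of the gradient. The copies are placed along a curve on which distance behaves like the square root of time. Such curves are due to Whitney [13] and Assouad [1], and the construction below is a version of Assouad's.

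LEMMA 4.1. *For every $q>0$ there are points $\zeta_0=0,\zeta_1,\dots$ in $\mathbf R^4$ such that, for $i<j$,*

$$\tfrac23\sum_{l=i}^{j-1}\|\zeta_{l+1}-\zeta_l\|^2\le\|\zeta_j-\zeta_i\|^2\le c_1q^2(j-i),\qquad\|\zeta_{i+1}-\zeta_i\|\ge c_2q,$$

*where $c_1$ and $c_2$ are positive absolute constants.*

*Proof.* Let the two components of $\zeta(t)\in\mathbf C^2$ be the sums of $4^l[\exp(\mathrm i\,t/16^l)-1]$ over even and over odd $l\ge0$. Then $\|\zeta'\|^2\le1.21$.

Let $\Delta$ be the increment of $\zeta$ over an interval of length $u$. Then $\|\Delta\|\le\sum_l\min(2\cdot4^l,u4^{-l})=O(\sqrt u)$.

If $u\le5/16$, the first component gives $\|\Delta\|\ge2\sin(u/2)-u/15\ge0.92u$. Otherwise write $u=16^lx$ with $5/16\le x\le5$. The component containing the $l$th term gives

$$\|\Delta\|\ge4^l\big[2\sin(x/2)-(2+x)/15\big]\ge0.15\cdot4^l,$$

so that $\|\Delta\|^2\ge0.0045u$. The points $\zeta_j=q\zeta(j/300)$ therefore have the stated properties. □

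We work in $\mathbf R^6$, with coordinates $(X,U,Z)$ and $Z\in\mathbf R^4$. *Frame $j$* is the system of coordinates $(X+\zeta_j^TZ,U,Z)$. Let $\hat x_j=(-\frac12\|\zeta_j\|^2,0,\zeta_j)$. In frame $j$,

$$\hat x_i-\hat x_j=\left(-\tfrac12\|\zeta_i-\zeta_j\|^2,\ 0,\ \zeta_i-\zeta_j\right). \tag{4.1}$$

A *sweep* consists of blocks $j=0,\dots,\lceil P^2\rceil$, joined by single steps. Block $j$ is described in frame $j$. It starts with gradient $e_1$ and has five parts.

1. A short radial step with $\rho=\frac12$ and $\frac12<\delta\le1$. It is omitted in the first block.
2. A connection to the initial state of a scaled copy of $\mathcal A$. The planar runs are embedded with zero gradient and identity matrix in $Z$.
3. That copy of $\mathcal A$, followed by the copy of $\mathcal B$ given by Lemma 3.3.
4. A connection to a state $(\tau e_1,\hat B_j)$.
5. A unit radial step with $\rho=O(q^{-2})$. It is omitted in the last block.

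We check below that $\hat B_j$ and the matrix at the start of part 2 have their eigenvalues in $[\frac1{10},10]$. Both connections then join states in fixed compact sets.

To construct them, fix vectors $\gamma$ with positive first components such that the matrices $\gamma\gamma^T$ form a basis of the symmetric matrices. Divide the segment between the two matrices into a large fixed number of equal parts, and expand each part in this basis. Lemma 2.3 applies with $\alpha_i=\frac12$ and $\rho_i$ near $\frac12$.

Fix the parameters $t$ of the two connections and of $\mathcal A$ small enough for gluing. They are the same in all blocks and are independent of $q$ and $J$. If the parameter in part 4 is small enough, we have $\tau\ge c$ and the following facts.

- In its own frame, a block has diameter, gradients, and range of values bounded independently of $q$ and $J$.
- All of its gradients have first component at least $\tau(1-O(q^{-2}))$.
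- For fixed $q$, two distinct data of a block have $D_{ij}\ge c$, unless both precede the jump in $\mathcal A$ or both lie in the main part of $\mathcal B$.

We now describe the step between blocks. Until $q$ is fixed, the constants in $O(\cdot)$ are independent of $q$ as well as $J$.

The step is $s=\hat x_{j+1}-x^{(j)}$, where $x^{(j)}$ is the first point of block $j$ and $x^{(0)}=\hat x_0$. Thus $x^{(j+1)}-\hat x_{j+1}$ is the displacement within block $j$, which is $O(1)$ in frame $j$. So in frame $j$ every point of block $j$ satisfies

$$x-\hat x_j=(O(q),O(1),O(1)). \tag{4.2}$$

Write $Y=(U,Z)$ and $\Delta=(0,\zeta_{j+1}-\zeta_j)$. In frame $j$ we have $s=(-\Lambda,V)$, where $\Lambda=\frac12\|\Delta\|^2+O(q)$ and $V=\Delta+O(1)$. Let $\hat B_j$ be the matrix of the quadratic form

$$X^2+\|Y+XV/\Lambda\|^2,$$

which is $I+O(1/q)$. The step in part 5 is then $\tau s/\Lambda$. Choose its $\rho$ so that $\tau(1-\rho)/\rho=\Lambda$. The next unit step is exactly $s$. Let it decrease $f$ by $\delta/2$ and end with the gradient $(1,\Delta)$, which is $e_1$ in frame $j+1$.

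For this step $K=\operatorname{diag}(0,I)$, $y^Ts=\frac12(1+\tau)\|\Delta\|^2+O(q)$, and $\rho=1+1/\tau+O(1/q)$. By (2.1), $a_+$ has exact order $q^2$, so part 1 of the next block is possible. By (2.2), the $Y$-component of $v_+$ is $O(1/q)$. On the vectors $(-\Delta^TY,Y)$, which are those orthogonal to $g_+$, the form $C_+$ equals

$$\|Y-V\Delta^TY/\Lambda\|^2+(\tau^2+O(q^{-2}))(\Delta^TY)^2/y^Ts.$$

The matrix $I-V\Delta^T/\Lambda$ is within $O(1/q)$ of a reflection. Hence this expression lies between $\frac12\|Y\|^2$ and $4\|Y\|^2$. The matrix after part 1 is $C_++e_1e_1^T/(2\delta)$, and it has the required eigenvalues when $q$ is large.

Consider now two data in different blocks, and let $\Gamma$ be the distance between the corresponding points $\zeta$. By (4.1), (4.2), and Lemma 4.1,

$$-g_j^T(x_i-x_j)\ge\left(\tfrac\tau2-O(1/q)\right)\Gamma^2,\qquad|f_i-f_j|\le\tfrac32\left(\tfrac\tau4+O(1/q)\right)\Gamma^2.$$

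We fix $q$ so large that all of the above holds and

$$D_{ij}\ge\tau\Gamma^2/10. \tag{4.3}$$

In the last block take $\hat B_j=I$, and finish with a jump that multiplies the gradient by $P^{-3}$. The resulting matrix is $\operatorname{diag}(1-P^{-3},I)$, and we use this matrix to start the first block too.

Follow the sweep by a second one, scaled by $\tau P^{-3}$, that visits the frames in reverse order. It ends in frame $0$ with the original matrix. Repeating the pair gives a run as in Lemma 2.4, with

$$\mu=(\tau P^{-3})^2,\qquad T\ge P^4. \tag{4.4}$$

We count the period from the end of a part 4, so that the submersion hypothesis holds.

It remains to make the line search reject the longer steps. This is done with a seventh variable $W$.

THEOREM 4.1. *For large $J$ there is a bounded infinite run in $\mathbf R^7$ with $g_k\to0$ and*

$$f_{k+T}-f_*=\mu^2(f_k-f_*),\qquad f_*=\lim f_k.$$

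*It satisfies* (2.6) *with $m_0\gtrsim P^{-2}$ and $L\lesssim1$, and each of its short steps has a barrier. For some $\epsilon>0$, the inverse $H_*$ of its initial matrix satisfies*

$$I\lesssim H_*\lesssim P^2I+\epsilon^{-1}e_7e_7^T. \tag{4.5}$$

*Proof.* Put $\bar w=P^{3/2}$, $\Omega=P^{2/3}$, and $\bar W=\bar w(\delta_{J+1}+d)$, with $\delta_{J+1}$ as in Lemma 3.1. Thus $\bar W=O(P^{1/2})$. In an unscaled sweep assign the following values of $W$.

- Before the jump in $\mathcal A$, the values $0,\omega,0,\omega,\dots$.
- In each pass of $\mathcal B$, the value $\bar w\delta_{J+1}$ at point $0$ and $\bar W$ at point $1$. At $E$ and $E'$, the value $\bar W$.
- At the endpoint of every other short step, the value $\Omega$. These are the step of part 1, the radial steps of the connections, and the step to $F'$.
- At all remaining points, the value $0$.

Scale $W$ along with the sweeps, and reverse its sign after every two sweeps. Let $w_k=(W_{k+1}-W_k)/\delta_k$.

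We first solve $Q(\omega)=0$. The terms of (2.7) are unchanged by the scaling of a sweep. The scaling of $\mathcal A$ and $\mathcal B$ inside a block changes them only by constant factors.

In $\mathcal B$, step $J+1$ and the following step $0$ have the same $w$. The negative term containing $a_0$ therefore vanishes, while step $J+1$ contributes $\rho_{J+1}\delta_{J+1}w^2$, of exact order $\bar w^2$. All other $a_k$ in a pass are $\lesssim1/P$, so its other terms are $\lesssim\bar w^2/P$. The passes of one block thus contribute a positive amount of exact order $P^4/J^2$.

The short steps of $\mathcal A$ contribute $-\omega^2$ times a quantity of exact order $h^{-3}$. A block has only $O(1)$ further terms. Their constant parts and their coefficients of $\omega$ are $\lesssim P^3$, and their coefficients of $\omega^2$ are $O(h^{-2})$.

Divided by the number of blocks in a period, $Q$ therefore has the form $Q_0+Q_1\omega-Q_2\omega^2$, where

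$$P^4\lesssim Q_0\lesssim P^4,\qquad|Q_1|\lesssim P^3,\qquad P^6\lesssim Q_2\lesssim P^6.$$

It has a simple positive zero with $P^{-1}\lesssim\omega\lesssim P^{-1}$, and we use this value.

Now pass to the final coordinates $(X,P^{1/2}U,PZ,W)$, and give all gradients the last component zero. We claim that

$$D_{ij}\gtrsim P^{-2}\|\Delta x\|^2+\|\Delta g\|^2. \tag{4.6}$$

Consider first one unscaled sweep. Since $\|\zeta_j\|=O(P)$, its gradients are $O(1)$. Also $\|\Delta x\|=O(P(1+\Gamma))$, where $\Gamma=0$ within a block. This proves (4.6) for pairs in different blocks, by (4.3), and for pairs in one block with $D_{ij}\ge c$.

Within $\mathcal A$ or $\mathcal B$, the right side of (4.6) is at most a constant times

$$\Delta X^2+\Delta G^2+(\Delta U^2+\Delta p^2)/P+\Delta W^2/P^2.$$

In $\mathcal A$ we have $\Delta W^2/P^2\lesssim h^2$, and Lemma 3.3 applies. In the main part of $\mathcal B$ we have $\Delta W^2/P^2=O(1/P)$, and $\Delta W=0$ whenever $\Delta U=0$. So Lemma 3.2 applies.

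Let $*$ be the ideal endpoint of the sweep. Both $D_{*i}$ and $D_{i*}$ are at least $c(1+\Gamma^2)$. For $D_{*i}$ this follows from gluing and the proof of (4.3). For $D_{i*}$, which is the total decrease of $f$ from $i$ to $*$, it follows from the upper bound in Lemma 4.1. The sweep has diameter $O(P^2)$. All later data have positions within $O(1/P)$ of $*$, gradients $O(P^{-3})$, and values within $O(1/P)$ of the value at $*$. Hence (4.6) holds between different sweeps as well.

For a short step take

$$u=\frac{4\delta_k}{W_{k+1}-W_k}\,e_7.$$

Then $u^Ts_k=4\delta_k$. Also $\|u\|^2\lesssim\delta_k$, because $(W_{k+1}-W_k)^2\gtrsim\delta_k$ in every case. We check the last inequality of (2.5) within a sweep.

- If the step ends at $W=\Omega$, its left side is never positive.
- If the step lies in the main part of $\mathcal B$, the left side is positive only when $W_i=\Omega$. It is then $\lesssim P^{-3/2}\Omega$, while $D_{ik}\ge c$.
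- If the step lies in $\mathcal A$, the left side is positive only for data outside that copy of $\mathcal A$. It is then $\lesssim P^{-1}\Omega$, while $D_{ik}\ge c$.

Both upper bounds tend to zero. If $i$ and $k$ lie in different sweeps, take the earlier sweep to be unscaled. The left side is then at most $o(1)$, and again $D_{ik}\ge c$.

Choose $m_0$ and $L$ so that (2.5) holds and (2.6) is strict for $i\neq j$. Apply Lemma 2.4, keeping the values $f_k$. By self-similarity, it is enough to verify the inequalities whose earlier index lies in the first period. They are strict, also in the limit as the later index tends to infinity. As $\epsilon\to0$ the data converge uniformly to those considered above. So the inequalities, and the strict decrease conditions, persist for small $\epsilon$.

Finally, the initial matrix of the six-dimensional run has eigenvalues in $[\frac1{10},10]$ in its frame. In the final coordinates its eigenvalues lie between $cP^{-2}$ and $O(1)$. The last assertion of Lemma 2.4 now gives (4.5). □

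## 5. The rate of convergence.

The run of Theorem 4.1 starts from a very special matrix. We show next that it can be reached from any matrix.

THEOREM 5.1. *For each $\eta\in(0,\frac12)$ there are constants $C$ and $\kappa_0$ with the following property. Let $n\ge7$, let $\kappa=M/m\ge\kappa_0$, and let $B_1$ be symmetric and positive definite. Then there are $f\in\mathcal F(m,M)$ and $x_1$ for which the method* (1.1)–(1.3) *satisfies*

$$\lim_{k\to\infty}(f_k-f_*)^{1/k}\ge1-\frac{(\ln\kappa)^C}{\kappa^2}. \tag{5.1}$$

*Proof.* Extend the run of Theorem 4.1 to $\mathbf R^n$ by zero gradients and an identity matrix. We build a chain of rank-one changes from $B_1$ to $H_*^{-1}$.

First replace the eigenvalues $\beta_i$ of $B_1$, one at a time, by a number $\beta_0\in[1,2]$. Let $\alpha_i$ be the largest of $1,\frac12,\dots$ with $\rho_i=\alpha_i\beta_0/\beta_i<2-2\eta$. For all but finitely many $\beta_0$ we have $\rho_i\ne1$, and $\rho_i>1-\eta$ whenever $\alpha_i<1$.

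Next move the inverse matrix from $I/\beta_0$ to $H_*$ along a segment. Fix vectors $s$ that make an angle of at least $45^\circ$ with $\pm e_7$ and whose products $ss^T$ span the symmetric matrices. Divide the segment into very small parts, and write each part as a sum of small nonzero multiples of all these $ss^T$, with repetitions allowed. Each term changes $B$ by a multiple of $Bss^TB$, and these matrices span. Use $\alpha_i=1$, so that $\rho_i$ is close to $1$ and different from it. The bounds (4.5) hold along this part of the chain, and therefore

$$s^TBs\gtrsim P^{-2}\|s\|^2+\|Bs\|^2. \tag{5.2}$$

The same inequality holds in the first part, with $s$ the eigenvector and $B$ the matrix after the change.

Make the first change by a radial step, with $g_1$ an eigenvector. Make the others by a connection that ends at the initial state of a scaled copy of the infinite run. Each radial step and the following jump come from one quadratic. If the radial step is short, add the datum of this quadratic at $x+2s$. Its value is $f-2(1-\rho)\delta$, which violates (1.3).

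By (5.2), the data from each quadratic satisfy (4.6). For small $t$, gluing gives (4.6) for all pairs. The barriers of the infinite run are scaled down with it, so they remain valid for the earlier data. None of the implied constants depends on $B_1$ or $n$.

Lemma 2.2 now gives a function with condition number at most $J^{C_1}P^2$, where $C_1$ depends only on $\eta$. Since $g_k\to0$, its minimum is $\lim f_k$. By (4.4),

$$\lim_{k\to\infty}(f_k-f_*)^{1/k}=\mu^{2/T}\ge1-O(J/P^4).$$

Choose the largest $J$ with $J^{C_1}P^2\le\kappa$. Then $J=O(\ln\kappa)$ and $P^2\ge c\kappa J^{-C_1}$, which gives (5.1).

Multiplying $f$ and $B_1$ by the same constant does not change the iterates. As $B_1$ was arbitrary, we may therefore arrange that $f\in\mathcal F(m,M)$. □

The analysis in [3] assumes that $f$ is twice continuously differentiable. Further smoothness does not improve the uniform rate.

COROLLARY 5.1. *Let $\eta$, $n$, $m$, $M$, and $B_1$ be as in Theorem* 5.1. *Suppose that there are constants $A$ and $r$ such that the method satisfies*

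$$f_{k+1}-f_*\le Ar^k(f_1-f_*)$$

*for all $k$, all $x_1$, and all infinitely differentiable $f\in\mathcal F(m,M)$. Then $r\ge1-(\ln\kappa)^C/\kappa^2$.*

*Proof.* Convolve the function of Theorem 5.1 with symmetric mollifiers of shrinking support. The resulting functions belong to $\mathcal F(m,M)$, and they converge uniformly to $f$ together with their gradients. No test (1.3) in the example holds with equality. Hence, for each fixed $k$, the first $k$ steplengths are eventually unchanged and the iterates converge. The assumed inequality therefore holds for $f$ itself. Now take $k$th roots. □

## 6. Final remarks.

Together with (1.5), Theorem 5.1 places the worst-case asymptotic factor of the method between

$$1-(\ln\kappa)^C\kappa^{-2}\qquad\text{and}\qquad1-\eta\kappa^{-2},$$

for $n\ge7$, large $\kappa$, and every initial matrix. Each additional digit can thus cost $\kappa^{2-o(1)}$ iterations, compared with $O(\kappa)$ for the same update with a Wolfe line search. The analysis by means of $\psi$ gives the correct power of $\kappa$ for backtracking.

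The result concerns the long-run rate. We have not estimated the length of the initial connection in §5, or the progress made during it. There is also no conflict with the superlinear convergence proved in [3]. Each smooth function in Corollary 5.1 is eventually minimized superlinearly, but the slow phase can be made as long as we please.

We have not tried to minimize the exponent $C$ or the dimension. Whether a logarithmic factor is really present, and what the worst case is for $n\le6$, are not decided here.
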